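# On Single Server Private Information Retrieval with Private Coefficients over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a problem left open by Lu and Jafar on single server private information retrieval with private coded side information. A server stores $K$ messages over $\mathbb F_q$. A user knows a linear combination of $M$ of them and wants one of the others. The demand, the support and the coefficients of the combination must all remain private. For $M=K-1$ and $q\ge M$, the optimal normalized download was known only to lie between $K-2$ and $K-1$. We show that for fixed $K$ and $M=K-1$ it equals
$$K-1-\frac{\ln M!}{M\ln q}+O\Big(\frac1{\ln^2q}\Big).$$
For all fixed $K$ and $K/2<M<K$ it is $K-1-\Theta(1/\ln q)$, so the infimum capacity is $1/(K-1)$ and no field attains it. For fixed $K-M$ and any $M\le q$ it is $K-1-\log_qM+O(1/\ln q)$. By contrast, $\mathbb F_q$-linear schemes cannot go below $K-1-1/(q-2)$ when $q\ge3$. The converse rests on an iterated Kakeya-type inequality, and the matching scheme for $M=K-1$ is built from monomial matrices.

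## I. Introduction

Private information retrieval (PIR) lets a user fetch a message without telling the server which one. With one server and perfect privacy, the whole database must be downloaded [1]. Kadhe et al. [2] showed that side information unknown to the server reduces this cost. Heidarzadeh, Kazemi and Sprintson [3] showed that a single linear combination of $M$ messages is as useful as the $M$ messages themselves. In their setting PIR-PCSI-I, the demand lies outside the support of the combination, and the optimal normalized download is $K-M$ over large fields.

That scheme hides the demand and the support, but leaks information about the coefficients. Lu and Jafar [4] asked what happens when the coefficients are private too. Their Theorem 9 determines the supremum of the capacity over fields, which is attained by $\mathbb F_2$. They also show that download $K-1$ is achievable over every field, that it is optimal for $M\le K/2$, and that $K-2$ is necessary when $q\ge M$. For $M>K/2$, they leave open the infimum capacity and the capacity over a given nonbinary field. We know of no later work that narrows these bounds.

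This paper determines how far the two bounds can be improved over large fields. Table I summarizes the results.

**Table I.** Optimal normalized download with private coefficients, for $M>K/2$.

| Regime | Known from [4] | This work |
|---|---|---|
| $M=K-1$ fixed, $q\to\infty$ | between $K-2$ and $K-1$ | $K-1-\frac{\ln M!}{M\ln q}+O(\ln^{-2}q)$, Thm. 2 |
| $K,M$ fixed, $q\to\infty$ | between $K-\min(2,\frac M{K-M})$ and $K-1$ | $K-1-\Theta(1/\ln q)$, Thm. 3 |
| $K-M$ fixed, $M\le q$ | as in the preceding row | $K-1-\log_qM+O(1/\ln q)$, Thm. 4 |

To see where the gain comes from, take $K=3$ and $M=2$. Suppose the answer tells the user that the messages have the form $W_k=x_k\mathbf e_{\pi(k)}\in\mathbb F_q^3$, for some permutation $\pi$ and scalars with $x_1x_2x_3=1$. The vector $\lambda_1W_1+\lambda_2W_2$ has exactly one zero, which reveals $\pi(3)$. The product of its other entries reveals $x_3$. The user therefore recovers $W_3$, whatever the nonzero coefficients are. However, the user does not learn which entry came from $W_1$ and which from $W_2$, so that bit need not be downloaded. The side information occupies about two symbols after compression. The gain is thus half a bit per symbol, and in general it is $(\ln M!)/M$ nats.

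The converse must show that no other nonlinear structure does better. The closest earlier results are the finite field Kakeya bounds of Dvir [5] and of Dvir, Kopparty, Saraf and Sudan [6], and the entropy version due to Green and Ruzsa [7, Theorem 1.3]. Such bounds compare one projection of a set with the other projections on a line, and lose a factor of about $2$ per coordinate. Our problem needs a chain of $r$ comparisons. We show that, for large $q$, the whole chain loses a factor of about $r+1$ rather than $2^r$. The proof combines the method of multiplicities [6] with interpolation determinants, in the spirit of Bombieri and Pila [8]. Tensor powers and random projections are used as in [7].

Section II states the problem and Section III the results. Sections IV to VIII contain the proofs, and Section IX concludes.

*Notation:* $[K]=\{1,\dots,K\}$, and $S^c=[K]\setminus S$. Entropies are in nats. A *tuple* of length $L$ is an element $w=(w_1,\dots,w_K)$ of $(\mathbb F_q^L)^K$. We write $w_S=(w_k)_{k\in S}$ and $\lambda\cdot w=\sum_k\lambda_kw_k$. The set of $\lambda\in\mathbb F_q^K$ with support exactly $S$ is $\mathfrak C_S$, and $\mathbb E_{\lambda\in\mathfrak C_S}$ is the uniform average over it. The vectors $\mathbf e_i$ form the standard basis.

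## II. Problem Statement

### A. Capacity with Private Coefficients

We use the model of [4]. Let $1\le M\le K-1$ and put $N=K-M$. The database $W$ is a uniformly random tuple of length $L$. The user has a uniformly random $M$-subset $S\subset[K]$, a uniformly random $\lambda\in\mathfrak C_S$, and the vector $\lambda\cdot W$. Given these, the demand $\theta$ is uniform on $S^c$.

The user sends a query $Q$, with $(Q,\theta,S,\lambda)$ independent of $W$. The server returns an answer $\Delta$, which is a function of $(Q,W)$ with values in an alphabet $\mathcal A_Q$. We require
$$I(\theta,S,\lambda;Q,W)=0,\qquad H(W_\theta\mid\Delta,Q,\lambda\cdot W,\theta,S,\lambda)=0.$$
The download is $D=\mathbb E\log_q|\mathcal A_Q|$, and the normalized download is $D/L$. The capacity $C^{\rm pri}(q)$ is the supremum of $L/D$ over all $L$ and all schemes. We express our results through the *saving*
$$\sigma(q)=K-\frac1{C^{\rm pri}(q)}.$$
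By [4, Theorem 9], $\sigma(q)\ge1$, with equality for all $q$ when $M\le K/2$.

### B. Admissible Codes

A nonempty set $\mathcal V$ of tuples is *admissible* if, for every $M$-subset $S$ and every $\lambda\in\mathfrak C_S$,
$$w,w'\in\mathcal V,\quad\lambda\cdot w=\lambda\cdot w'\quad\Longrightarrow\quad w_{S^c}=w'_{S^c}.$$
In particular, any $M$ components determine a member of $\mathcal V$. Nonempty subsets and translates of $\mathcal V$ are admissible. So is the power $\mathcal V^n$, formed by componentwise concatenation.

**Lemma 1.** *The saving $\sigma(q)$ is the supremum of $\frac1L\log_q|\mathcal V|$ over all $L$ and all admissible $\mathcal V$ of length $L$.*

**Lemma 2.** *Let $X$ be a random tuple, and let $h>0$ and $\delta\ge0$. Suppose that $H(\lambda\cdot X)\le h$ and $H(X_j\mid\lambda\cdot X)\le\delta$ for every $M$-subset $S$, every $\lambda\in\mathfrak C_S$ and every $j\notin S$. Then*
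$$\sigma(q)\ge\frac{H(X)-K\delta}{h}.$$

Both lemmas are proved in the Appendix by standard arguments. Lemma 1 adapts known correspondences between recoverable codes and PIR [9] or index coding [10]. Lemma 2 passes from small error to zero error, as in [11].

## III. Main Results

We begin with a converse for all parameters. Define
$$r=\Big\lceil\frac MN\Big\rceil-1,\qquad\gamma=\frac q{q-1},\qquad\rho_i=1+\sum_{j=0}^{i-1}\gamma^j .$$
Thus $\rho_0=1$ and $\rho_1=2$. Since $\rho_i\le(i+1)\gamma^i$,
$$\ln\rho_i\le\ln(i+1)+\frac i{q-1}.\tag{1}$$

**Theorem 1.** *For all $K$, $M$ and $q$,*
$$\sigma(q)\le1+\sum_{i=1}^r\min\Big\{1,\Big(1-\frac{iN}M\Big)\sigma(q)\Big\}\log_q\frac{\rho_i}{\rho_{i-1}}.$$

The proof is in Section IV. For $q=2$ we have $\rho_i=2^i$. If $M>K/2$, bounding the first $r-1$ minima by $1$ gives $\sigma(2)\le M/N$, which is the exact value found in [4, Theorem 8]. Our main result shows that, for $M=K-1$, the bound is also sharp to second order over large fields.

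**Theorem 2.** *Fix $K$ and let $M=K-1$. As $q\to\infty$ through prime powers,*
$$\sigma(q)=1+\frac{\ln M!}{M\ln q}+O\Big(\frac1{\ln^2q}\Big).$$

The proof, in Section V, gives explicit bounds. For example, when $K=3$, $M=2$ and $q=256$, the optimal normalized download lies between $1.933$ and $1.944$. The previous interval was $[1,2]$.

The order $1/\ln q$ is correct for every $M>K/2$.

**Theorem 3.** *Let $K/2<M\le K-1$ and $p=\binom M{N+1}/\binom K{N+1}$. For every $q$,*
$$\frac{p\ln2}{N\ln(q-1)+\ln2}\ \le\ \sigma(q)-1\ \le\ \frac{\ln\lceil M/N\rceil+r/(q-1)}{\ln q}.$$
*Consequently $\inf_qC^{\rm pri}(q)=1/(K-1)$, and no field attains the infimum.*

The proof is in Section VI. Together with the case $M\le K/2$ from [4], this settles the infimum capacity for every $M$. Next we allow $M$ to grow with the field.

**Theorem 4.** *Whenever $M\le q$,*
$$\ln M-N\ln(eN)-\ln4\ \le\ (\sigma(q)-1)\ln q\ \le\ \ln M+2.$$

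The proof is in Section VII. If $N$ is fixed and $M=\lfloor q^\kappa\rfloor$ with $0\le\kappa\le1$, then $\sigma(q)\to1+\kappa$. Every value between the two bounds of [4] therefore occurs as a limit. In particular, their converse $\sigma(q)\le2$ for $q\ge M$ is asymptotically tight at $M=q$ for fixed $N$.

Finally, gains of this size require nonlinear answers.

**Theorem 5.** *Let $q\ge3$. If the answer to every query is an $\mathbb F_q$-linear function of the database, then $D/L\ge K-1-\frac1{q-2}$.*

The proof is in Section VIII.

## IV. Proof of Theorem 1

### A. Interpolation Determinants

Let $F\in\mathbb F_q[z_1,\dots,z_L]$ and $\beta\in\mathbb Z_{\ge0}^L$, and put $|\beta|=\sum_\ell\beta_\ell$. The Hasse derivative $F^{(\beta)}(z)$ is the coefficient of $\zeta^\beta$ in $F(z+\zeta)$. The multiplicity of a nonzero polynomial $P$ at $\lambda$ is the least degree of a term of $P(\lambda+\tau)$. We use one external fact [6, Lemma 8]: if $P\ne0$ has $K$ variables and $\Xi$ is a nonempty finite subset of the field, then the average multiplicity of $P$ on $\Xi^K$ is at most $\deg P/|\Xi|$.

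Let $A$ be a nonempty set of tuples of length $L$. Let $B\subset\mathbb Z_{\ge0}^L$ be finite and nonempty, and put $\|B\|=\sum_{\beta\in B}|\beta|$. For polynomials $F_1,\dots,F_{|A||B|}$ and indeterminates $t=(t_1,\dots,t_K)$, consider
$$P(t)=\det\big[F_j^{(\beta)}(t\cdot w)\big]_{(w,\beta)\in A\times B,\ j}.\tag{2}$$
If every $F_j$ is a monomial $z^{\alpha_j}$, we call $P$ a *monomial determinant* of $(A,B)$. Its entries are $\binom{\alpha_j}\beta(t\cdot w)^{\alpha_j-\beta}$. It is therefore either zero or homogeneous of degree
$$\sum_j|\alpha_j|-|A|\,\|B\|.\tag{3}$$

The points $t\cdot w\in\mathbb F_q(t)^L$ are distinct. By the Chinese remainder theorem, polynomials over $\mathbb F_q(t)$ can take arbitrary prescribed derivatives at them, so some monomial determinant is nonzero. Let $\Phi(A,B)$ be the least degree of a nonzero monomial determinant.

For $\lambda\in\mathbb F_q^K$, the *fibers* of $\lambda$ are the nonempty sets $A_y=\{w\in A:\lambda\cdot w=y\}$. Put
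$$\Phi_\lambda(A,B)=\sum_y\Phi(A_y,B).$$
The next lemma compares $\Phi$ and $\Phi_\lambda$ in both directions.

**Lemma 3.**

*(a) If $|A|=1$, then $\Phi(A,B)=0$.*

*(b) If all members of $A$ agree outside $S$, then*
$$\mathbb E_{\lambda\in\mathfrak C_S}\Phi_\lambda(A,B)\le\frac{\Phi(A,B)}{q-1}.$$

*(c) For every $\lambda\in\mathbb F_q^K$,*
$$\Phi(A,B)\le q\,\Phi_\lambda(A,B)+(q-1)|A|\big(\|B\|+L|B|\big).$$

*(d) Let $\pi$ keep the first $L'$ coordinates of each component, and suppose that $\pi$ is injective on $A$. Let $B_b=\{\beta'\in\mathbb Z_{\ge0}^{L'}:(\beta',b)\in B\}$. Then $\Phi(A,B)\le\sum_b\Phi(\pi A,B_b)$, where the sum is over nonempty slices.*

*Proof.* (a) The monomials $z^\beta$, $\beta\in B$, give a unitriangular matrix.

(b) Let $P$ be a nonzero monomial determinant of degree $\Phi(A,B)$. Fix $\lambda\in\mathbb F_q^K$, and take the Laplace expansion of $P(\lambda+\tau)$ along the row blocks $A_y\times B$. Each term is a product with one factor for each fiber. The factor for $A_y$ is a determinant (2) for $(A_y,B)$ in the variables $\tau$, formed from some of the polynomials $F_j(y+z)$. By multilinearity it is a linear combination of monomial determinants, so all its terms have degree at least $\Phi(A_y,B)$.

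Hence $P$ has multiplicity at least $\Phi_\lambda(A,B)$ at $\lambda$. Apply [6, Lemma 8] with $\Xi=\mathbb F_q^\times$. The partition of $A$ into fibers depends only on $\lambda_S$, so the average of $\Phi_\lambda$ over $(\mathbb F_q^\times)^K$ equals its average over $\mathfrak C_S$.

(c) For each fiber $A_y$, choose monomials attaining $\Phi(A_y,B)$. Replace each chosen $z^\alpha$ by
$$F_{y,\alpha}(z)=\prod_{\ell=1}^L\big(1-(z_\ell-y_\ell)^{q-1}\big)(z_\ell-z_\ell^q)^{\alpha_\ell},$$
which has degree $q|\alpha|+(q-1)L$. For every $y'\in\mathbb F_q^L$,
$$F_{y,\alpha}(y'+\zeta)=\mathbf 1[y'=y]\,\zeta^\alpha+(\text{terms of degree}>|\alpha|).$$
Form (2) with these polynomials and set $t=\lambda+\tau$. The entry in row $(w,\beta)$ and column $(y,\alpha)$ is
$$\mathbf 1[w\in A_y]\binom\alpha\beta(\tau\cdot w)^{\alpha-\beta}+(\text{terms of degree}>|\alpha|-|\beta|).$$
The homogeneous part of degree $\Phi_\lambda(A,B)$ of the determinant is therefore, up to sign, the product of the chosen determinants of the fibers. This product is nonzero.

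By multilinearity, we can pick one monomial from each $F_{y,\alpha}$ and still have a nonzero determinant. The degrees of these monomials sum to at most
$$q\big(\Phi_\lambda(A,B)+|A|\|B\|\big)+(q-1)L|A||B|.$$
Now use (3).

(d) Split $z=(z',z'')$ after coordinate $L'$. For each $b$, take monomials in $z'$ attaining $\Phi(\pi A,B_b)$ and multiply them by $(z'')^b$. In such a column, the entry in row $(w,(\beta',b'))$ vanishes unless $b'\le b$ coordinatewise. For $b'=b$, it equals the corresponding entry for $(\pi A,B_b)$. The matrix is thus block triangular, and its determinant is the product of the chosen ones. $\square$

### B. An Iterated Kakeya Inequality

Given a chain $S_0\supset S_1\supset\dots\supset S_r$ of subsets of $[K]$, call two tuples *$i$-equivalent* if they agree outside $S_i$. This relation divides any set of tuples into *$i$-classes*. Given integers $L=L_0\ge L_1\ge\dots\ge L_r\ge1$, let $\pi_i$ keep the first $L_i$ coordinates of a vector, or of each component of a tuple.

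**Lemma 4.** *Suppose a set of tuples of length $L$ has the following properties.*

*(i) Its $r$-classes are singletons.*

*(ii) For $1\le i\le r$ and $\lambda\in\mathfrak C_{S_i}$, any two $(i-1)$-equivalent members with $\pi_i(\lambda\cdot w)=\pi_i(\lambda\cdot w')$ are $i$-equivalent.*

*If $X$ is uniform on one of its $0$-classes, then*
$$\mathbb E_{\lambda\in\mathfrak C_{S_0}}H(X\mid\lambda\cdot X)\le\sum_{i=1}^rL_i\ln\frac{\rho_i}{\rho_{i-1}}.$$

*Proof.* Put $m_j(B)=\sum_{\beta\in B}\sum_{\ell\le L_j}(\beta_\ell+1)$. We claim that $\pi_i$ is injective on every $i$-class $A$, and that for every finite nonempty $B\subset\mathbb Z_{\ge0}^{L_i}$,
$$\Phi(\pi_iA,B)\le(q-1)|A|\sum_{j=i+1}^r\gamma^{j-i-1}m_j(B).\tag{4}$$
For $i=r$, this follows from (i) and Lemma 3(a).

Assume the claim for some $i\ge1$, and let $A$ be an $(i-1)$-class. It is a union of $i$-classes $A'$. By (ii) and the induction hypothesis, $\pi_i$ is injective on $A$, and hence so is $\pi_{i-1}$. Also by (ii), every fiber of $\lambda\in\mathfrak C_{S_i}$ on $\pi_iA$ lies within one set $\pi_iA'$. Therefore
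$$\Phi_\lambda(\pi_iA,B)=\sum_{A'}\Phi_\lambda(\pi_iA',B).$$
Apply Lemma 3(c) to $\pi_iA$, average over $\lambda\in\mathfrak C_{S_i}$, and apply Lemma 3(b) to each $\pi_iA'$. This gives
$$\begin{aligned}\Phi(\pi_iA,B)&\le\gamma\sum_{A'}\Phi(\pi_iA',B)+(q-1)|A|\,m_i(B)\\&\le(q-1)|A|\sum_{j=i}^r\gamma^{j-i}m_j(B).\end{aligned}$$
Lemma 3(d) extends this bound to $\pi_{i-1}A$ and $B\subset\mathbb Z_{\ge0}^{L_{i-1}}$, because $m_j$ is additive over slices for $j\ge i$. The claim follows.

Now let $A$ be a $0$-class, and define
$$c_\ell=1+\sum_{j\ge1:\,L_j\ge\ell}\gamma^{j-1},\qquad\Pi=\prod_{\ell=1}^Lc_\ell .$$
If exactly $i$ of $L_1,\dots,L_r$ are at least $\ell$, then $c_\ell=\rho_i$. Thus $\ln\Pi=\sum_{i=1}^rL_i\ln(\rho_i/\rho_{i-1})$. By (4) and Lemma 3(b),
$$\mathbb E_{\lambda\in\mathfrak C_{S_0}}\sum_y\big(\Phi(A_y,B)+|A_y|\|B\|\big)\le|A|\sum_{\beta\in B}\sum_\ell c_\ell(\beta_\ell+1).\tag{5}$$

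Take $B=\{\beta:\sum_\ell c_\ell\beta_\ell\le R\}$, and let $R\to\infty$ with everything else fixed. Counting lattice points in a simplex gives $|B|\sim R^L/(L!\,\Pi)$. It also shows that the right side of (5) is asymptotic to $\frac L{L+1}R|A||B|$.

By (3), the summand on the left of (5) is the sum of the degrees of $|A_y||B|$ distinct monomials. The $n$ monomials of lowest degree in $L$ variables have degrees summing to $(1+o(1))\frac L{L+1}n(L!\,n)^{1/L}$. So that summand is at least
$$(1+o(1))\frac L{L+1}R\,|A_y||B|\Big(\frac{|A_y|}\Pi\Big)^{1/L}.$$
In the limit, (5) becomes
$$\mathbb E_{\lambda\in\mathfrak C_{S_0}}\sum_y\frac{|A_y|}{|A|}\,|A_y|^{1/L}\le\Pi^{1/L}.$$
Since $H(X\mid\lambda\cdot X)=\sum_y\frac{|A_y|}{|A|}\ln|A_y|$, Jensen's inequality completes the proof. $\square$

### C. Converse

Let $\mathcal V$ be admissible of length $L$, and let $X$ be uniform on $\mathcal V$. Fix a chain with $|S_i|=M-iN$ for $0\le i\le r$, so that $1\le|S_r|\le N$. For $1\le i\le r$, put $h_i=H(X\mid X_{S_{i-1}^c})$. These numbers are nonincreasing in $i$. We first show that
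$$\ln|\mathcal V|\le L\ln q+\sum_{i=1}^r\min\Big\{L,\frac{h_i}{\ln q}\Big\}\ln\frac{\rho_i}{\rho_{i-1}}.\tag{6}$$

Fix $\varepsilon>0$ and pass to $\mathcal V^n$. Set $L_0=nL$ and
$$L_i=\min\big\{nL,\lceil n(h_i+2\varepsilon)/\ln q\rceil\big\}.$$
Let $G$ be a uniformly random invertible $nL\times nL$ matrix. For $v\ne0$, the probability that $\pi_i(Gv)=0$ is at most $q^{-L_i}$, and it is zero if $L_i=nL$. In both cases it is at most $e^{-n(h_i+2\varepsilon)}$.

Call $w\in\mathcal V^n$ *bad* if there are $i\ge1$, $\lambda\in\mathfrak C_{S_i}$ and an $(i-1)$-equivalent $w'\in\mathcal V^n$ such that $v=\lambda\cdot(w-w')$ is nonzero but $\pi_i(Gv)=0$. By the law of large numbers, all but a fraction $o(1)$ of the tuples have $(i-1)$-classes of size at most $e^{n(h_i+\varepsilon)}$ for every $i$. Each such tuple is bad with probability at most $rq^Ke^{-n\varepsilon}$. For large $n$, we can therefore fix $G$ so that at most half of the tuples are bad. Delete them and apply $G$ to every component of the others. The result is an admissible set $\mathcal V'$ with $|\mathcal V'|\ge|\mathcal V|^n/2$.

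We check the hypotheses of Lemma 4 for $\mathcal V'$. Property (i) holds because $|S_r^c|\ge M$. In the situation of (ii), the deletion guarantees $\lambda\cdot w=\lambda\cdot w'$. Change the entries of $\lambda$ on $S_{i-1}^c$ to $1$. The equality persists, because $w$ and $w'$ agree there. The new support has size $M$, and its complement is $S_{i-1}\setminus S_i$. By admissibility, $w$ and $w'$ agree on this complement, so they are $i$-equivalent.

Let $X'$ be uniform on $\mathcal V'$. For $\lambda\in\mathfrak C_{S_0}$, the vector $\lambda\cdot X'$ determines the $0$-class of $X'$. Applying Lemma 4 in each class gives
$$\ln|\mathcal V'|\le nL\ln q+\mathbb E_{\lambda\in\mathfrak C_{S_0}}H(X'\mid\lambda\cdot X')\le nL\ln q+\sum_{i=1}^rL_i\ln\frac{\rho_i}{\rho_{i-1}}.$$
Divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$. This proves (6).

Now choose the chain uniformly at random. Then $S_{i-1}^c$ is a uniformly random set of size $iN<M$. Han's inequality [13, Section 17.6] states that the average of $H(X_U)/k$ over $k$-subsets $U$ is nonincreasing in $k$. At $k=M$ this average equals $\frac1M\ln|\mathcal V|$. Hence
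$$\mathbb E\,h_i\le\Big(1-\frac{iN}M\Big)\ln|\mathcal V|\le\Big(1-\frac{iN}M\Big)\sigma(q)L\ln q.$$
Average (6), using concavity of the minimum, and divide by $L\ln q$. Taking the supremum over $\mathcal V$ and applying Lemma 1 proves Theorem 1. $\square$

## V. Proof of Theorem 2

### A. Converse

Here $N=1$ and $r=M-1$. Summation by parts and (1) give
$$\sum_{i=1}^{M-1}\Big(1-\frac iM\Big)\ln\frac{\rho_i}{\rho_{i-1}}=\frac1M\sum_{i=1}^{M-1}\ln\rho_i\le\frac{\ln M!}M+\frac Mq .$$
By Theorem 1,
$$\sigma(q)\le1+\frac{\sigma(q)}{\ln q}\Big(\frac{\ln M!}M+\frac Mq\Big).$$
Since $\sigma(q)\le K$, this gives $\sigma(q)\le1+O(1/\ln q)$. Substituting that estimate on the right proves the required upper bound.

### B. Achievability

Choose a uniformly random permutation $\pi$ of $[K]$. Independently, choose $x\in(\mathbb F_q^\times)^K$ uniformly subject to $\prod_kx_k=1$. Let
$$X_k=x_k\mathbf e_{\pi(k)}\in\mathbb F_q^K.$$
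These are the columns of a monomial matrix, and $H(X)=\ln K!+M\ln(q-1)$.

Let $S=[K]\setminus\{j\}$ and $\lambda\in\mathfrak C_S$. The only zero of $\lambda\cdot X$ is in position $\pi(j)$. The product of its nonzero entries is $x_j^{-1}\prod_{k\in S}\lambda_k$. Hence $\lambda\cdot X$ determines $X_j$. It also takes at most $K(q-1)^M$ values. Lemma 2 with $\delta=0$ yields
$$\sigma(q)\ge\frac{\ln K!+M\ln(q-1)}{\ln K+M\ln(q-1)}=1+\frac{\ln M!}{M\ln(q-1)+\ln K}.\tag{7}$$
This matches the converse up to $O(1/\ln^2q)$. $\square$

**Example 1.** Let $K=3$, $M=2$ and $q=256$. Theorem 1 gives $\sigma\le1+\sigma/16$, so $\sigma\le16/15$. Inequality (7) gives $\sigma>1.056$. By Theorem 5, an $\mathbb F_q$-linear scheme saves less than $1.004$.

## VI. Proof of Theorem 3

### A. Converse

Replace each minimum in Theorem 1 by $1$. The sum telescopes, and (1) gives, for all parameters,
$$\sigma(q)\le1+\log_q\rho_r\le1+\frac{\ln\lceil M/N\rceil+r/(q-1)}{\ln q}.\tag{8}$$

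### B. Achievability

We build $X$ by concatenating independent blocks, one for each $(N+1)$-subset $U\subset[K]$. For the block of $U$, choose $y\in(\mathbb F_q^\times)^U$ uniformly and form the matrix $E=(y_a/y_b)_{a,b\in U}$. Independently, choose one of two modes with equal probability.

- In *row mode*, message $k\in U$ is $E$ with all rows except row $k$ set to zero.
- In *column mode*, message $k\in U$ is $E$ with all columns except column $k$ set to zero.

Messages outside $U$ are zero in this block. The matrix $E$ determines $y$ up to a scalar, so the block has entropy $g=N\ln(q-1)+\ln2$.

Fix an $M$-subset $S$ and $\lambda\in\mathfrak C_S$. Let $Y$ be the part of $\lambda\cdot X$ in this block. Its entries are $\lambda_ay_a/y_b$ in row mode and $\lambda_by_a/y_b$ in column mode. Since $|U|>N$, the set $U$ meets $S$.

If $U\not\subset S$, then $Y$ has a zero row in row mode and no zero row in column mode. It therefore reveals the mode. A nonzero row in row mode, or a nonzero column in column mode, then reveals $y$ up to a scalar. So $Y$ determines the whole block.

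If $U\subset S$, then all messages outside $S$ are zero in this block, and nothing needs to be decoded. Column mode with parameters $(y_a)$ gives the same $Y$ as row mode with parameters $(y_a/\lambda_a)$. So $Y$ takes at most $(q-1)^N$ values, and $H(Y)\le g-\ln2$.

Thus $\lambda\cdot X$ determines $X_{S^c}$, and
$$H(X)=\binom K{N+1}g,\qquad H(\lambda\cdot X)\le\binom K{N+1}(g-p\ln2).$$
Lemma 2 gives $\sigma(q)\ge g/(g-p\ln2)\ge1+p\ln2/g$.

Since $M\ge N+1$, we have $p>0$, and so $\sigma(q)>1$ for every $q$. By (8), $\sigma(q)\to1$ as $q\to\infty$. This proves the statement about the infimum. $\square$

## VII. Proof of Theorem 4

### A. Converse

If $M\le q$, then $r/(q-1)\le2$ and $\lceil M/N\rceil\le M$. The upper bound follows from (8).

### B. Achievability

The scheme of Section V has one multiplicative check. To recover $N$ missing messages, we use $N$ families of checks, arranged at random as in Gallager's codes [12].

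Take $Kn$ positions. Choose a coloring $c:[Kn]\to[K]$ uniformly among those that use each color $n$ times. Given $c$, choose independent maps $g_1,\dots,g_N:[Kn]\to[n]$, each uniform among the maps that are bijective on every color class. Write $g=(g_1,\dots,g_N)$, and call the sets $g_\nu^{-1}(a)$ *cells*. Every cell contains each color exactly once.

We need two estimates. First, each $g_\nu$ has at most $(Kn)!/(K!)^n$ possible values, and it is uniform on $(n!)^K$ values given $c$. Since $H(c)=\ln\big((Kn)!/(n!)^K\big)$, we get $I(c;g_\nu)\le H(c)-n\ln K!$. Conditional independence, $H(c)\le Kn\ln K$ and $K!\ge(K/e)^K$ now give
$$H(c\mid g)\ge Nn\ln K!-(N-1)H(c)\ge Kn(\ln K-N).\tag{9}$$

Second, let $T$ be a set of $N$ colors. Let $\Gamma_T$ be the group of functions $x:c^{-1}(T)\to\mathbb F_q^\times$ whose values in each cell have product $1$. We claim that
$$\mathbb E\ln|\Gamma_T|\le qN\ln(n+1).\tag{10}$$
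Fix $c$ and a function $x$ on $c^{-1}(T)$. For $k\in T$, let $n_k$ be the number of distinct rearrangements of its values on color class $k$. Each $g_\nu$ orders these values uniformly at random. Condition on the orders of all classes except one with largest $n_k$. At most one arrangement of the remaining class satisfies the checks of $g_\nu$. Hence
$$\Pr(x\in\Gamma_T\mid c)\le\big(\max_kn_k\big)^{-N}\le\prod_{k\in T}n_k^{-1}.$$
Exactly $\prod_kn_k$ functions have the same empirical distributions as $x$ on the $N$ classes. There are at most $(n+1)^{qN}$ choices of these distributions. So $\mathbb E|\Gamma_T|\le(n+1)^{qN}$, and Jensen's inequality gives (10).

By (9) and (10), we can fix $g$ so that, under the conditional distribution of $c$,
$$H(c)-K\sum_{|T|=N}\mathbb E\ln|\Gamma_T|\ge Kn(\ln K-N)-O(\ln n).\tag{11}$$
Here $K$ and $q$ are fixed while $n\to\infty$.

Independently of $c$, choose $x\in(\mathbb F_q^\times)^{Kn}$ uniformly subject to having product $1$ on each of the $Nn$ cells. There are at least $(q-1)^{Mn}$ choices. Let $X_k$ equal $x$ on color class $k$ and zero elsewhere. The tuple $X$ determines $(c,x)$, so
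$$H(X)\ge H(c)+Mn\ln(q-1).$$

Fix an $M$-subset $S$ and $\lambda\in\mathfrak C_S$, and put $T=S^c$. The vector $Y=\lambda\cdot X$ has exactly $Mn$ nonzero entries. Thus
$$H(Y)\le h:=Kn\ln2+Mn\ln(q-1).$$
The zero set of $Y$ is $c^{-1}(T)$, and it has at most $N^{Nn}$ colorings by $T$. In each cell, the product of the nonzero entries of $Y$ equals $\prod_{k\in S}\lambda_k$ divided by the product of $x$ over the zero positions. So $Y$ determines $x$ on its zero set up to an element of $\Gamma_T$. It follows that
$$H(X_T\mid Y)\le\delta:=Nn\ln N+\sum_{|T'|=N}\mathbb E\ln|\Gamma_{T'}|.$$

Apply Lemma 2 and (11), and let $n\to\infty$. We obtain
$$\sigma(q)\ge1+\frac{K\big(\ln K-N\ln(eN)-\ln2\big)}{K\ln2+M\ln(q-1)}.$$
The denominator is at most $K\ln(2q)$. Using $\sigma(q)\ge1$ when the numerator is negative, we get, for every $q$,
$$\sigma(q)\ge1+\frac{\ln K-N\ln(eN)-\ln2}{\ln(2q)}.\tag{12}$$
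Finally, $M\le q$ implies $\frac{\ln K}{\ln(2q)}\ge\frac{\ln M}{\ln(2q)}\ge\frac{\ln M-\ln2}{\ln q}$. The lower bound of Theorem 4 follows. $\square$

## VIII. Proof of Theorem 5

Fix a query, and let $V$ be the kernel of its answer map. By the proof of Lemma 1, $V$ is admissible. The answer costs at least $KL-\dim V$ symbols, so it suffices to show that $\dim V\le L(q-1)/(q-2)$.

Take a chain as in Section IV-C. Let $V_i$ consist of the members of $V$ that vanish outside $S_i$, so that $V_r=0$. Identify $U_i=V_{i-1}/V_i$ with the space of restrictions of members of $V_{i-1}$ to $T_i=S_{i-1}\setminus S_i$.

For $\lambda\in\mathfrak C_{S_0}$, the space $Z_\lambda=\{w\in V:\lambda\cdot w=0\}$ lies in $V_0$ by admissibility. Let $d_i(\lambda)$ be the dimension of the image of $Z_\lambda\cap V_{i-1}$ in $U_i$. Then
$$\dim V-L\le\dim Z_\lambda=\sum_{i=1}^rd_i(\lambda).$$

Fix $i$, and let $\mu$ and $\nu$ be the restrictions of $\lambda$ to $T_i$ and $S_i$. Admissibility for the support $T_i^c$ gives a linear map $f:\mathbb F_q^L\to U_i$ such that $w_{T_i}=f(\nu\cdot w)$ on $V_{i-1}$. Replace $\mu$ by $a\mu$, where $a\in\mathbb F_q^\times$. Every $u$ in the resulting image in $U_i$ satisfies $u=-af(\mu\cdot u)$.

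The $q-1$ images thus lie in eigenspaces of $u\mapsto f(\mu\cdot u)$ with distinct eigenvalues $-1/a$. Their dimensions sum to at most $\dim U_i$, so $\mathbb E_\lambda d_i(\lambda)\le\dim U_i/(q-1)$. Summing over $i$ gives $\dim V-L\le\dim V/(q-1)$, as required. $\square$

## IX. Conclusion

With private coefficients and fixed $M>K/2$, the download $K-1$ of Lu and Jafar can be improved over every field. The best improvement has order $1/\ln q$, and for $M=K-1$ its coefficient is exactly $(\ln M!)/M$.

Two questions remain. The first is the exact coefficient for $K/2<M\le K-2$. For fixed $K-M$, Theorem 4 determines it only to within an additive constant. The second is the behavior for fixed $q\ge3$ and fixed $K-M$ as $M$ grows. Inequality (12) shows that the saving is then at least logarithmic in $M$, but we have no matching converse.

## Appendix

### A. Proof of Lemma 1

Let $s$ be the supremum in the statement. Fix a scheme and a query of positive probability. By privacy and the independence of $W$, this query occurs with every valid value of $(\theta,S,\lambda,W)$. Correctness then shows that the databases giving any one answer form an admissible set. Hence $|\mathcal A_Q|\ge q^{(K-s)L}$, and $\sigma(q)\le s$.

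Conversely, let $\mathcal V$ be admissible of length $L$. Take
$$J=\big\lceil(1+KnL\ln q)\,q^{KnL}/|\mathcal V|^n\big\rceil$$
independent uniform translates of $\mathcal V^n$. The expected number of uncovered tuples is less than $1$, so some choice covers all of them. The server sends the index of the first translate containing $W$. The query is constant, so the scheme is private. Each translate is admissible, so the scheme is correct. As $n\to\infty$, its normalized download $(\log_qJ)/(nL)$ tends to $K-\frac1L\log_q|\mathcal V|$. $\square$

### B. Proof of Lemma 2

Fix $\varepsilon>0$, and let $X^n$ be the concatenation of $n$ independent copies of $X$. Choose a uniformly random matrix $G$ with $L'=\lceil n(h+\varepsilon)/\ln q\rceil$ rows, acting on the components of $X^n$. Also choose a random binning $\varphi$ of the component alphabet into $\lceil e^{n(\delta+\varepsilon)}\rceil$ bins.

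Two distinct vectors have the same image under $G$ with probability $q^{-L'}$. The random binning argument for source coding with side information [13, Section 15.4] therefore gives decoders
$$G(\lambda\cdot X^n)\mapsto\lambda\cdot X^n,\qquad\big(\lambda\cdot X^n,\varphi(X_j^n)\big)\mapsto X_j^n\quad(j\notin S)$$
with vanishing error probability. There are finitely many triples $(S,\lambda,j)$. For large $n$, we can thus fix $G$ and $\varphi$ so that all decoders are correct on a set of outcomes of probability at least $1/2$. By the asymptotic equipartition property, this set has at least $e^{n(H(X)-\varepsilon)}$ elements.

Keep a largest subset on which $(\varphi(x_1),\dots,\varphi(x_K))$ is constant, and map it by $x\mapsto Gx=(Gx_1,\dots,Gx_K)$. On this subset, $\lambda\cdot Gx=G(\lambda\cdot x)$ determines $x_j$ for every $j\notin S$. So the image is admissible. The map is also injective, because every $j$ lies outside some $S$.

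The image has length $L'$ and at least $e^{n(H(X)-\varepsilon)}/\lceil e^{n(\delta+\varepsilon)}\rceil^K$ elements. Apply Lemma 1, and let $n\to\infty$ and then $\varepsilon\to0$. $\square$
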